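\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\ee{\mathbb{E}}
\def\R{\mathbb{R}}
\def\be{\mathbf{e}}
\def\KL{D_{\rm KL}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Inverting Dynamic Demand Systems:\\ Non-Uniqueness, Hardness and Finite-Time Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of recovering mean product utilities from aggregate market shares when consumers are forward looking and may buy repeatedly. In their model of demand for durable goods, Gowrisankaran and Rysman (2012) left uniqueness of the solution as an assumption. We show that this assumption is false, under both perfect foresight and autoregressive beliefs, even when all consumers are identical. Under perfect foresight a solution always exists, but with heterogeneous tastes, matching the shares to a constant relative tolerance is PPAD-hard already for two periods. Our starting point is a likelihood identity from inverse reinforcement learning. It shows that the statistic dual to a product's utility is the discounted time for which that utility is received, which for a durable good is ownership rather than sales. This statistic is globally invertible for arbitrary dynamics and taste distributions. Its inverse is computed by the Berry--Levinsohn--Pakes iteration damped by one minus the discount factor, and also by a single-loop method, with finite-time guarantees that do not depend on the number of states or consumer types.
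\end{abstract}

\section{Introduction}

We study the inversion step of demand estimation: given observed market shares and a distribution of consumer tastes, find the mean utilities under which the model reproduces the shares. The moment conditions used in estimation are built from this inverse, so they are well defined only if it is single valued.

For static demand the problem is solved. Berry \cite{Berry} proved existence and uniqueness, and Berry, Levinsohn and Pakes (BLP) \cite{BLP} gave a contraction that computes the solution. These arguments, and their generalization in \cite{BGH}, use substitutability between products. A second approach uses convexity of consumer surplus. It turns static inversion into convex minimization \cite{Li}, and it recovers dynamic values from choice probabilities that are observed state by state \cite{CGS}, extending \cite{HM}. Wang \cite{Wang} proves invertibility of product-level shares in a static model of bundles, where products may be complements.

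Gowrisankaran and Rysman \cite{GR} extended the BLP model to durable goods with repeat purchases, and related models are used for automobiles \cite{Schiraldi} and switching costs \cite{Shcherbakov}. They observed that products sold at different dates may be complements, so that Berry's proof does not apply, and they \emph{assumed} that the mean flow utilities matching the shares are unique. Later work has made the computation faster \cite{SI,Fukasawa}. The January 2027 version of \cite{Fukasawa} assesses its dynamic algorithm numerically and cautions that the fixed point equation it solves may have several solutions. To our knowledge, the assumption of \cite{GR} has been neither proved nor refuted, and no global convergence guarantee is known for inversion with forward-looking, heterogeneous repeat buyers.

We approach these questions with an idea of Zeng, Hong and Garcia \cite{ZHG}, who estimate the reward of a single agent from observed trajectories. They show that the discounted log-likelihood telescopes into a discounted reward minus a soft value. For linear rewards this objective is concave and is dual to maximum causal entropy estimation \cite{Ziebart}. They maximize it by alternating one policy step with one reward step. In demand estimation neither trajectories nor types are observed, but the telescoped objective depends on the data only through one aggregate vector, which we call \emph{exposure}. Our results separate the data that reveal this vector from the data used in \cite{GR}.

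\begin{itemize}
\item \textbf{Exposure can be inverted.} The map from mean utilities to exposure is a homeomorphism onto the interior of the feasible set (Theorem \ref{thm:inv}). The damped BLP iteration and a single-loop iteration both converge to its inverse, with explicit $\mathcal{O}(K^{-1})$ bounds (Theorem \ref{thm:alg}). This covers sales data when mean utility is received once, at purchase.
\item \textbf{Sales of durable goods cannot.} The uniqueness assumption of \cite{GR} fails under both models of beliefs (Theorem \ref{thm:counter}). For a discount factor of $0.99$, both counterexamples exist for every sample length from $7$ to $100$ periods.
\item \textbf{Finding any solution is hard.} With perfect foresight, inverting the sales of durable goods is PPAD-hard (Theorem \ref{thm:hard}). Hence no polynomial-time method solves it in general unless all of PPAD can be solved in polynomial time.
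\end{itemize}

The rest of the paper is arranged as follows. Sec.~\ref{sec:back} describes the models. Sec.~\ref{sec:concave} derives the concave formulation. Sec.~\ref{sec:alg} and Sec.~\ref{sec:analysis} present the algorithm and its guarantees. Sec.~\ref{sec:sales} treats durable goods with sales data. The longer proofs are in the Appendix.

\section{Background}\label{sec:back}

Throughout, $\beta\in(0,1)$ is the common discount factor, $h:=1/(1-\beta)$, and $\sigma(z):=1/(1+e^{-z})$. Choices are subject to i.i.d.\ mean-zero Gumbel shocks of unit scale, as in \cite{Rust}.

\subsection{Dynamic Demand for Durable Goods}\label{sec:GR}

We recall the model of \cite{GR}. At date $t=1,\dots,T$ a finite nonempty set $J_t$ of products is on sale. A product is a model--date pair, so these sets are disjoint, and there are $N$ products in total. A unit mass of infinitely lived consumers have permanent types $i\sim F$. Everyone starts with the outside good $0$, whose flow utility is zero. A consumer who buys product $k$ discards her current good and bears a price disutility $p_{ik}$ once. She then receives the flow utility $u_{ik}=\delta_k+\mu_{ik}$ in every period in which she holds $k$. The vector $\delta\in\R^N$ is unknown.

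Dropping the index $i$, let $W_t(u)$ be the value of holding a good with flow utility $u$ during period $t$, and let $I_t$ be the inclusive value of buying. Then
\begin{subequations}\label{eq:GR}
\begin{align}
W_t(u)&=u+\beta\log\big(e^{W_{t+1}(u)}+e^{I_{t+1}}\big),\label{eq:W}\\
I_t&=\log\sum_{k\in J_t}\exp\big(W_t(u_k)-p_k\big).\label{eq:I}
\end{align}
\end{subequations}
A holder of $u$ keeps her good with probability $\sigma(W_t(u)-I_t)$. If she buys, she selects $k$ with probability $\exp(W_t(u_k)-p_k-I_t)$. The \emph{sales} $s_k$ of $k\in J_t$ are the mass of consumers who buy $k$ at date $t$. The model is closed by one of two specifications of beliefs.

\textbf{Perfect foresight.} Consumers know the future, and the market stays as it is after the sample: $J_t=J_T$ for $t>T$. Then \eqref{eq:GR} is a discounted Bellman equation, and it defines a continuous map $s(\delta)$.

\textbf{Autoregressive beliefs.} Each type forecasts with $I_{t+1}=\gamma_1+\gamma_2I_t+\text{noise}$, fitted by least squares to her own $I_1,\dots,I_T$, and the last term of \eqref{eq:W} is averaged over the forecast. We call a solution \emph{exact} if for every type the regression has full rank, zero residuals and $|\gamma_2|<1$. Forecasts are then deterministic and correct throughout the sample. Equation \eqref{eq:W} holds for all $t$ along the extrapolated path, and \eqref{eq:I} holds for $t\le T$.

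The assumption in \cite{GR} is that, given $F$ and the prices, only one $\delta$ generates the observed sales $S$. It is computed there by the damped BLP iteration
\begin{equation}\label{eq:BLP}
\delta\leftarrow\delta+\alpha\big(\log S-\log s(\delta)\big),
\end{equation}
where $\alpha$ is a tuning parameter and logarithms act coordinatewise.

\subsection{General Dynamic Logit Demand}\label{sec:general}

Our positive results hold in a wider class. Type $i\sim F$ faces a Markov decision process with finitely many states $x$, at most $A$ actions $a$ per state, a given initial distribution and a kernel $P_i$. The state may record the date, up to a terminal date. The reward is
\[
r_{i,\delta}(x,a)=\mu_i(x,a)+\delta_{\kappa(x,a)},\qquad \delta_0:=0,
\]
where the label $\kappa(x,a)\in\{0,\dots,N\}$ says which mean utility is received. Let $Q_{i,\delta}$ be the fixed point of the soft Bellman operator
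\[
(\mathcal{T}_{i,\delta}Q)(x,a)=r_{i,\delta}(x,a)+\beta\,\ee_{x'\sim P_i(\cdot|x,a)}\Big[\log\sum_{a'}e^{Q(x',a')}\Big].
\]
The value is $V_{i,\delta}(x)=\log\sum_ae^{Q_{i,\delta}(x,a)}$, and the choice probabilities are $\pi_\delta(a|x,i)=e^{Q_{i,\delta}(x,a)-V_{i,\delta}(x)}$. For any randomized policy $\pi$, which may depend on type and history, define its \emph{exposure} by
\begin{equation}\label{eq:m}
m_k(\pi):=(1-\beta)\sum_{t\ge1}\beta^{t-1}\,\mathbb{P}^{\pi}\big(\kappa(x_t,a_t)=k\big).
\end{equation}
All probabilities and expectations include the draw of the type. We write $m=(m_1,\dots,m_N)$ and $m(\delta):=m(\pi_\delta)$, and we let $\mathcal{M}$ be the set of all vectors $m(\pi)$. Two cases are of interest.

\textbf{Utility at purchase.} The utility $\delta_k$ is received once, when $k\in J_t$ is bought, as in the formulation of \cite{Fukasawa}. Consumers have perfect foresight, and the rewards after date $T$ do not depend on $\delta$. Then $m_k=(1-\beta)\beta^{t-1}s_k$. Switching costs, inventories and depreciation may enter through $\mu_i$ and $P_i$.

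\textbf{Utility while owned.} In Sec.~\ref{sec:GR} with perfect foresight, the label is the good held after the choice. Then $m_k$ is the discounted share of consumers who own $k$.

\section{A Concave Formulation of the Inversion Problem}\label{sec:concave}

\begin{assumption}\label{ass}
The constant $C_\mu:=\int\|\mu_i\|_\infty\,dF(i)$ is finite, and $\mathcal{M}$ has nonempty interior in $\R^N$.
\end{assumption}

The first condition allows normal random coefficients. The second holds in both cases above if a consumer can always decline to buy, and any product can be her first purchase. Indeed, never buying has exposure zero, buying only $k$ gives a positive multiple of the $k$th unit vector, and these plans can be mixed.

Given a target $m^*$, define
\[
\Psi(\delta):=(1-\beta)\,\ee\big[V_{i,\delta}(x_1)\big],\qquad \Lambda(\delta):=\langle m^*,\delta\rangle-\Psi(\delta).
\]
We apply the telescoping argument of \cite{ZHG} with the type included in the state. For every policy $\pi$,
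\begin{align}
(1-\beta)\,\ee^\pi\Big[\sum_{t\ge1}\beta^{t-1}\log\pi_\delta(a_t|x_t,i)\Big]
&\overset{(i)}{=}(1-\beta)\,\ee^\pi\Big[\sum_{t\ge1}\beta^{t-1}\big(r_{i,\delta}(x_t,a_t)+\beta V_{i,\delta}(x_{t+1})-V_{i,\delta}(x_t)\big)\Big]\nonumber\\
&\overset{(ii)}{=}\langle m(\pi),\delta\rangle-\Psi(\delta)+U(\pi),\label{eq:tele}
\end{align}
where (i) uses the Bellman equation and (ii) cancels consecutive values. Here $U(\pi)$ is the discounted average of $\mu_i(x_t,a_t)$ under $\pi$. It does not depend on $\delta$, and $|U(\pi)|\le C_\mu$. Thus, up to a constant, $\Lambda$ is the discounted log-likelihood of \emph{any} unobserved panel whose exposure is $m^*$.

The next lemma bounds the curvature of $\Lambda$ in terms of aggregates alone. For positive vectors, let $D(m\|m'):=\sum_{k=1}^N\big(m_k\log(m_k/m'_k)-m_k+m_k'\big)$. Under Assumption \ref{ass} every $m(\delta)$ is positive, because $\pi_\delta$ has full support.

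\begin{lemma}\label{lem:curv}
Suppose Assumption \ref{ass} holds. Then $\Psi$ is convex, $\nabla\Psi(\delta)=m(\delta)$, and
\begin{equation}\label{eq:curv}
B(\delta,\delta'):=\Psi(\delta')-\Psi(\delta)-\langle m(\delta),\delta'-\delta\rangle\ \ge\ (1-\beta)\,D\big(m(\delta)\,\|\,m(\delta')\big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Let $d_t:=\ee^{\pi_\delta}\big[\KL(\pi_\delta(\cdot|x_t,i)\|\pi_{\delta'}(\cdot|x_t,i))\big]$. Apply \eqref{eq:tele} with $\pi=\pi_\delta$ at the parameters $\delta$ and $\delta'$, and subtract:
\begin{equation}\label{eq:BKL}
B(\delta,\delta')=(1-\beta)\sum_{t\ge1}\beta^{t-1}d_t\ge0.
\end{equation}
So $\Psi$ is convex and $m(\delta)$ is a subgradient. Since $m$ is continuous (Lemma \ref{lem:lip}), it is the gradient.

By the chain rule and data processing, the divergence between the two laws of the label at date $t$ is at most $d_1+\dots+d_t$. The probability vector $(m_0,\dots,m_N)$ is a mixture of these laws over $t$. Each summand of $D$ is nonnegative, so adding the summand for $k=0$ and using joint convexity of $\KL$ gives
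\[
D\big(m(\delta)\|m(\delta')\big)\le(1-\beta)\sum_{t\ge1}\beta^{t-1}\sum_{l\le t}d_l=\sum_{l\ge1}\beta^{l-1}d_l=h\,B(\delta,\delta').\tag*{$\blacksquare$}
\]

\begin{theorem}\label{thm:inv}
Suppose Assumption \ref{ass} holds. Then $\delta\mapsto m(\delta)$ is a homeomorphism from $\R^N$ onto the interior of $\mathcal{M}$. The inverse image $\delta^*$ of an interior point $m^*$ is the unique maximizer of $\Lambda$, and
\begin{equation}\label{eq:gap}
\Lambda(\delta^*)-\Lambda(0)\le C_0:=2C_\mu+\log A.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} If $m(\delta)=m(\delta')$, then $B(\delta,\delta')+B(\delta',\delta)=0$. By \eqref{eq:BKL}, for almost every type the two policies agree at every state that $\pi_\delta$ reaches. By full support, these include the states that any policy reaches. Hence \eqref{eq:tele} shows that $\langle m(\pi),\delta-\delta'\rangle$ is the same for all $\pi$. As $\mathcal{M}$ has nonempty interior, $\delta=\delta'$. By invariance of domain, $m$ is a homeomorphism onto an open set, which is contained in $\mathcal{M}$.

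The left side of \eqref{eq:tele} is nonpositive, so $\Psi(\delta)\ge\langle\bar m,\delta\rangle-C_\mu$ for all $\bar m\in\mathcal{M}$. If $\mathcal{M}$ contains the closed ball of radius $\varrho>0$ around $m^*$, this gives $\Lambda(\delta)\le C_\mu-\varrho\|\delta\|$. So $\Lambda$ has a maximizer, at which $m(\delta^*)=m^*$. Finally, \eqref{eq:gap} follows from $\Lambda\le C_\mu$ and $\Psi(0)\le C_\mu+\log A$. \hfill$\blacksquare$

\section{The Proposed Algorithm}\label{sec:alg}

We maximize $\Lambda$ by alternating between the consumers' problems and the mean utilities. Alg.~\ref{alg} has two versions.

\textbf{Nested Version.} The consumers' problems are solved exactly, and \eqref{eq:BLP} is applied to exposure. When utility is received at purchase, the discount weights cancel and the update is exactly \eqref{eq:BLP}.

\textbf{Single-Loop Version.} Following the alternating scheme of \cite{ZHG}, the consumers' problems are never solved to completion. Each type makes one Bellman update, and $\delta$ takes one approximate gradient step.

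\begin{algorithm}[h]
\caption{Inversion by Exposure Matching}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a target $m^*$ in the interior of $\mathcal{M}$ and a stepsize $\alpha$. Set $\delta^0=0$ and $Q^0_i=0$.
\For{$n=0,1,2,\dots$}
\State \textbf{Nested:} $\delta^{n+1}=\delta^n+\alpha\big(\log m^*-\log m(\delta^n)\big)$; \ \emph{or}
\State \textbf{Single-loop:} $Q_i^{n+1}=\mathcal{T}_{i,\delta^n}Q_i^n$, \ $\pi^{n+1}\propto\exp Q^{n+1}$, \ $\delta^{n+1}=\delta^n+\alpha\big(m^*-m(\pi^{n+1})\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

The contraction argument of \cite{BLP} is not available when products are complements, and inequality \eqref{eq:curv} takes its place. With it, the nested update can be analyzed like generalized iterative scaling \cite{DR}, using the Bregman descent argument of \cite{Leger,Maddison}. The single-loop analysis adapts the tracking argument of \cite{ZHG}. The proof is in Appendix \ref{app:alg}.

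\begin{theorem}\label{thm:alg}
Suppose Assumption \ref{ass} holds. In each of the following cases $\delta^n\to\delta^*$.
\begin{enumerate}
\item[(i)] For the nested version with $0<\alpha\le1-\beta$,
\[
D\big(m(\delta^K)\,\|\,m^*\big)\le\frac{C_0}{\alpha K}.
\]
\item[(ii)] For the single-loop version with $\alpha=(1-\beta)^3/2$,
\[
\frac1K\sum_{n=0}^{K-1}\|m(\delta^n)-m^*\|^2\le\frac{4h^3C_0+h^5C_0^2}{K}.
\]
\end{enumerate}
\end{theorem}

The proof applies to any starting point $\delta^0$, and only the constants change.

\begin{corollary}
Suppose Assumption \ref{ass} holds. When utility is received at purchase, sales determine $\delta$ uniquely, and \eqref{eq:BLP} with $\alpha=1-\beta$ converges to it from every starting point. In the durable goods model with perfect foresight, the same holds with discounted ownership shares in place of sales.
\end{corollary}

\noindent\textbf{Remark 1:} The damping is necessary up to a factor of two. Suppose a single choice at date $1$ commits the consumer to label $1$ or label $0$ forever, so that $m(\delta)=\sigma(h\delta)$. The nested update has derivative $1-\alpha h(1-m^*)$ at the solution. If $\alpha>2(1-\beta)$ and $m^*$ is small, the solution is repelling.

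\section{The Case of Durable Goods with Sales Data}\label{sec:sales}

Sales record how many consumers acquire a durable good. Exposure also records how long they keep it. Sales are therefore not the gradient of $\Psi$, and we now determine which conclusions of the previous sections survive. Existence does.

\begin{lemma}\label{lem:exist}
Consider the model of Sec.~\ref{sec:GR} with perfect foresight. If $S_k>0$ for all $k$ and $\sum_{k\in J_t}S_k<1$ for all $t$, then $s(\delta)=S$ has a solution.
\end{lemma}

The proof is in Appendix \ref{app:aux}. Our main result is that uniqueness fails. We say that consumers have a \emph{random intercept} if $\mu_{ik}=\nu_i$ and $p_{ik}=p_k$ for all products $k$.

\begin{theorem}\label{thm:counter}
Fix any distribution of the random intercept, for example a normal distribution or a point mass.
\begin{enumerate}
\item[(i)] If $3\le T<1+1/(1-\beta)$, there is a market in which two different vectors $\delta$ and $\delta'$ are exact solutions under autoregressive beliefs and generate the same sales.
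\item[(ii)] If $T\ge7$ and $\beta+\beta^2-\beta^{T-3}>1$, there is a market in which two different vectors $\delta$ and $\delta'$ generate the same sales under perfect foresight.
\end{enumerate}
In both markets all price disutilities are positive.
\end{theorem}

The condition in (ii) holds for every $T\ge7$ once $\beta\ge0.76$. Theorem \ref{thm:inv} indicates where to look for such markets. Two solutions with equal sales must differ in ownership, so the survival curves of individual products must differ, and the differences must cancel at each date. In Appendix \ref{app:counter} we choose two paths of inclusive values first. We then choose a product line for which this cancellation is exact.

Efficient computation fails as well. Call $\delta$ an \emph{$\eta$-solution} if $\max_k|\log s_k(\delta)-\log S_k|\le\eta$. This is the natural stopping rule for \eqref{eq:BLP}.

\begin{theorem}\label{thm:hard}
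For every rational $\beta\in(0,1)$ there is a constant $\eta>0$ for which the following problem is PPAD-hard. The input is a perfect foresight market with $T=2$, common positive price disutilities, finitely many types with given masses and tastes $\mu_{ik}$, and sales $S$ as in Lemma \ref{lem:exist}, all rational. The task is to find an $\eta$-solution.
\end{theorem}

The reduction, in Appendix \ref{app:hard}, uses the gap between sales and exposure. Suppose a consumer is sure to buy product $a$ and may later replace it with $b$. Her choice makes the sales of $b$ respond to $\delta_a$, while the sales of $a$ do not respond to $\delta_b$. Such one-way influence is impossible for a gradient map, and it lets a market simulate a directed graph.

\medskip
\noindent\textbf{Remark 2:} The markets in Theorems \ref{thm:counter} and \ref{thm:hard} are constructed ones. They do not show that the inversion is ambiguous in a particular data set, including that of \cite{GR}. We also do not claim that the ranges of $(\beta,T)$ in Theorem \ref{thm:counter} are the largest possible.

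\section{Conclusions}

The uniqueness assumption in the standard model of durable goods demand is false in general, and the associated inversion problem is PPAD-hard. Under perfect foresight, both difficulties disappear when the matched statistic is exposure, which the likelihood identity of \cite{ZHG} shows to be dual to mean utility. A researcher can obtain this in two ways. One is to let unobserved product quality accrue at purchase, with post-sample rewards specified separately. The other is to match ownership by product, which requires following owners beyond the sales sample. It remains open which conditions on observed sales guarantee uniqueness in the original model.

\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:lip}
In the model of Sec.~\ref{sec:general}, $\|Q_{i,\delta}-Q_{i,\delta'}\|_\infty\le h\|\delta-\delta'\|_\infty$. If $\pi\propto\exp Q$ and $\pi'\propto\exp Q'$, then $\|m(\pi)-m(\pi')\|_1\le h\int\|Q_i-Q_i'\|_\infty\,dF(i)$. In particular, $m(\delta)$ is $h^2$-Lipschitz in the Euclidean norm.
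\end{lemma}

\noindent\textbf{Proof.} The first claim holds because $\mathcal{T}_{i,\delta}$ is a $\beta$-contraction. The derivative of the softmax map in direction $v$ has $\ell_1$ norm $\sum_a\pi_a|v_a-\sum_{a'}\pi_{a'}v_{a'}|\le\|v\|_\infty$. So for type $i$ the two laws of $(x_t,a_t)$ differ by at most $t\|Q_i-Q_i'\|_\infty$ in $\ell_1$. Now use $(1-\beta)\sum_tt\beta^{t-1}=h$. \hfill$\blacksquare$

\medskip
For a bounded path $I=(I_t)_{t\ge1}$, equation \eqref{eq:W} has a unique bounded solution for each $u$. Put $z_t(u):=W_t(u)-I_t$ and $G_t:=I_t-\beta I_{t+1}$. Then
\begin{equation}\label{eq:z}
z_t(u)=u-G_t+\beta\log\big(1+e^{z_{t+1}(u)}\big).
\end{equation}

\begin{lemma}\label{lem:z}
(a) The function $z_t$ is increasing, with difference quotients in $[1,h]$.
(b) Adding a constant $\nu$ to $u$ and $h\nu$ to every $I_t$ leaves $z_t$ unchanged.
(c) As $u\to-\infty$, $z_t(u)=u-G_t+o(1)$. As $u\to+\infty$, $z_t(u)=hu-I_t+o(1)$.
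\end{lemma}

\noindent\textbf{Proof.} The right side of \eqref{eq:z} is a monotone $\beta$-contraction in $z$ and depends on $(u,I)$ only through $u-G_t$. This gives (a) and (b). By (a), $z_t(u)\to\pm\infty$ uniformly in $t$ as $u\to\pm\infty$. The first limit in (c) follows from \eqref{eq:z}. The second follows by iterating $W_t=u+\beta W_{t+1}+\beta\log(1+e^{-z_{t+1}})$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:exist}.} Compose $\delta\mapsto\delta+S-s(\delta)$ with the projection onto $[-M,M]^N$. By Brouwer's theorem there is a fixed point $\delta^M$. It satisfies $s_k\le S_k$ if $\delta_k^M>-M$, and $s_k\ge S_k$ if $\delta^M_k<M$. Let $M\to\infty$ along a sequence on which each coordinate has a limit in $[-\infty,\infty]$.

Suppose some limit is infinite, and let $t$ be the first date at which this happens. For each type, the goods that can be held on entering date $t$ have bounded flow utilities. Let $X\subseteq J_t$ be the set of products whose limit is $+\infty$. If $X$ is nonempty, Lemma \ref{lem:z}(a) and dominated convergence give $\sum_{k\in X}s_k\to1$. This contradicts $\sum_{k\in X}s_k\le\sum_{k\in X}S_k<1$. Otherwise some $k\in J_t$ has limit $-\infty$, so $s_k\to0$, which contradicts $s_k\ge S_k>0$. Hence all limits are finite, $\delta^M$ is eventually interior, and $s(\delta^M)=S$. \hfill$\blacksquare$

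\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

Write $m^n:=m(\delta^n)$. In both parts we show that $m^n\to m^*$, which gives $\delta^n\to\delta^*$ by Theorem \ref{thm:inv}.

\subsection{Proof of Part (i)}
We have
\begin{align*}
\Lambda(\delta^{n+1})-\Lambda(\delta^n)&=\langle m^*-m^{n+1},\delta^{n+1}-\delta^n\rangle+B(\delta^{n+1},\delta^n)\\
&\overset{(i)}{\ge}\alpha\big[\langle m^*-m^{n+1},\log m^*-\log m^n\rangle+D(m^{n+1}\|m^n)\big]\\
&\overset{(ii)}{=}\alpha\big[D(m^*\|m^n)+D(m^{n+1}\|m^*)\big],
\end{align*}
where (i) uses \eqref{eq:curv} and $\alpha\le1-\beta$, and (ii) expands the definition of $D$. Summing and using \eqref{eq:gap} gives $\sum_{n=1}^KD(m^n\|m^*)\le C_0/\alpha$. The terms of this sum do not increase, because by \eqref{eq:curv}
\begin{align*}
D(m^{n+1}\|m^*)-D(m^n\|m^*)&=\langle\log m^n-\log m^*,m^{n+1}-m^n\rangle+D(m^{n+1}\|m^n)\\
&=-\tfrac1\alpha\big[B(\delta^{n+1},\delta^n)+B(\delta^n,\delta^{n+1})\big]+D(m^{n+1}\|m^n)\le0.
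\end{align*}
So the last term is at most $C_0/(\alpha K)$. \hfill$\blacksquare$

\subsection{Proof of Part (ii)}
Let $v^n:=m^*-m(\pi^{n+1})$ and $\epsilon_n:=\int\|Q_i^{n+1}-Q_{i,\delta^n}\|_\infty\,dF(i)$. Then $\epsilon_0\le hC_0$. Lemma \ref{lem:lip} and the contraction property give
\[
\|v^n-\nabla\Lambda(\delta^n)\|\le h\epsilon_n,\qquad \epsilon_{n+1}\le\beta\epsilon_n+(1-\beta)h^2\alpha\|v^n\|.
\]
By convexity of the square, $\epsilon_{n+1}^2\le\beta\epsilon_n^2+(1-\beta)h^4\alpha^2\|v^n\|^2$. Summing over $n$ yields
\begin{equation}\label{eq:track}
\sum_{n<K}\|v^n-\nabla\Lambda(\delta^n)\|^2\le h^3\epsilon_0^2+h^6\alpha^2\sum_{n<K}\|v^n\|^2.
\end{equation}
Since $\nabla\Lambda$ is $h^2$-Lipschitz,
\[
\Lambda(\delta^{n+1})-\Lambda(\delta^n)\ge\frac\alpha2\Big(\|\nabla\Lambda(\delta^n)\|^2+(1-h^2\alpha)\|v^n\|^2-\|v^n-\nabla\Lambda(\delta^n)\|^2\Big).
\]
Sum this inequality and insert \eqref{eq:track} and \eqref{eq:gap}. For $\alpha=1/(2h^3)$ we have $1-h^2\alpha-h^6\alpha^2>0$, so the terms in $\|v^n\|^2$ may be dropped. As $\nabla\Lambda(\delta^n)=m^*-m^n$, we obtain $\sum_{n<K}\|m^n-m^*\|^2\le4h^3C_0+h^5C_0^2$ for every $K$. \hfill$\blacksquare$

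\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

We first reduce the construction of a market to a property of two paths of inclusive values. We then exhibit such paths for each model of beliefs.

\subsection{From Two Paths to a Market}

Fix bounded paths $I$ and $I'$, and mark with a prime every quantity computed from $I'$. Put
\[
\iota_t:=I_t'-I_t,\qquad g_t:=G_t'-G_t=\iota_t-\beta\iota_{t+1}.
\]
A \emph{cohort} is a pair $(t,c)\in\{1,\dots,T\}\times\R$. Under $I$, it stands for a product sold at date $t$ whose flow utility $u$ solves $z_t(u)=c$. Its survival curve is
\[
H_n(t,c):=\prod_{l=t+1}^n\sigma\big(z_l(u)\big)\quad(n\ge t),\qquad H_n(t,c):=0\quad(n<t).
\]
Under $I'$, the same cohort has the flow utility $u'$ that solves $z'_t(u')=c$. By Lemma \ref{lem:z}(b), survival curves do not change when a constant is added to a path. Define
\[
\Delta(t,c):=\big(H_n(t,c)-H'_n(t,c)\big)_{n=2}^T\in\R^{T-1},
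\]
and let $\mathcal{C}$ be the closed convex cone generated by these vectors. Denote the unit vectors by $\be_2,\dots,\be_T$.

\begin{lemma}\label{lem:cone}
Suppose $\mathcal{C}=\R^{T-1}$ and $g_1\ne g_2$. For any distribution of the random intercept, there are products, positive price disutilities and vectors $\delta\ne\delta'$ with the following properties. For every type, \eqref{eq:I} holds at all $t\le T$ for $\delta$ with a translate of $I$, and for $\delta'$ with a translate of $I'$. The resulting sales are equal.
\end{lemma}

\noindent\textbf{Proof.} By Lemma \ref{lem:z}(b), a consumer with intercept $\nu$ and path $I+h\nu$ behaves like one with intercept zero and path $I$ whose outside good has flow utility $-\nu$. So the intercept matters only through the mass $O_n=\ee\prod_{l=1}^n\sigma(z_l(-\nu))$ of consumers who have bought nothing by date $n$. As $I$ is translated, $O_1$ varies continuously and takes every value in $(0,1)$. Given $\epsilon\in(0,1)$, translate the two paths so that $O_1=O_1'=\epsilon$. Then $O_n,O_n'\le\epsilon$ for all $n$.

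\emph{Sales.} A dense convex subset of $\R^{T-1}$ is the whole space. Hence there are finitely many cohorts $(t_j,c_j)$ such that each $\pm\be_n$ is a nonnegative combination of the $\Delta(t_j,c_j)$. Splitting the coordinates of $v\in\R^{T-1}$ into positive and negative parts gives continuous functions $\omega_j(v)\ge0$ with $\omega_j(0)=0$ and $\sum_j\omega_j(v)\Delta(t_j,c_j)=-v$.

We add a filler cohort $(t,c_0)$ at every date. For $y\in[0,1]^T$ put
\begin{align*}
v(y)&:=(O_n-O'_n)_{n=2}^T+\sum_{t=1}^Ty_t\,\Delta(t,c_0),\\
\Phi_n(y)&:=1-O_n-\sum_j\omega_j\big(v(y)\big)H_n(t_j,c_j)-\sum_{t<n}y_tH_n(t,c_0),\qquad n=1,\dots,T.
\end{align*}
For $n>t$, both $H_n(t,c_0)$ and $H'_n(t,c_0)$ tend to zero as $c_0\to-\infty$. So for small $\epsilon$ and very negative $c_0$, the continuous map $\Phi$ sends $[0,1]^T$ into $[1/2,1]^T$. Let $y$ be a fixed point. Create a product with sales $y_t$ for each filler, and a product with sales $\omega_j(v(y))$ for each $j$ for which this number is positive. Write $(t(k),c(k),S_k)$ for the cohort and the sales of product $k$. Then
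\begin{equation}\label{eq:stock}
O_n+\sum_kS_kH_n\big(t(k),c(k)\big)=1=O'_n+\sum_kS_kH'_n\big(t(k),c(k)\big),\qquad n=1,\dots,T.
\end{equation}
The first equality is $\Phi(y)=y$. The second follows from the choice of $\omega$ when $n\ge2$, and from $O_1=O_1'$ when $n=1$.

\emph{Prices and utilities.} Let $\bar S_t:=\sum_{k\in J_t}S_k$. For $k\in J_t$ define $p_k$, $\delta_k$ and $\delta'_k$ by
\[
p_k=c(k)-\log(S_k/\bar S_t),\qquad z_t(\delta_k)=z'_t(\delta'_k)=c(k).
\]
Then $\exp(W_t(\delta_k)-p_k-I_t)=S_k/\bar S_t$. So \eqref{eq:I} holds, and buyers at date $t$ split in the proportions $S_k/\bar S_t$. The mass of buyers at date $n$ is one minus the mass of consumers who keep the outside good or an earlier product. By induction on $n$ and \eqref{eq:stock}, it equals $\bar S_n$. Thus $\delta$ generates the sales $S$, and the same argument applies to $\delta'$.

By Lemma \ref{lem:z}(c), the flow utility of the second filler minus that of the first tends to $G_2-G_1$ under $\delta$, and to $G_2'-G_1'$ under $\delta'$, as $c_0\to-\infty$. These differences do not depend on the translations. Since $g_1\ne g_2$, we have $\delta\ne\delta'$ for very negative $c_0$.

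Finally, replace each product by $q$ identical copies with price disutility $p_k+\log q$. This preserves \eqref{eq:GR} and the equality of sales. For large $q$ all price disutilities are positive. \hfill$\blacksquare$

\begin{lemma}\label{lem:gen}
The cone $\mathcal{C}$ contains $\operatorname{sign}(g_n-g_{n-1})\,\be_n$ for $n=2,\dots,T$. It also contains the vector $w$ with
\[
w_n=\sum_{l=2}^ne^{I_l-I_1}\big(e^{\iota_l-\iota_1}-1\big).
\]
\end{lemma}

\noindent\textbf{Proof.} We use Lemma \ref{lem:z}(c). For the cohort $(n-1,c)$ with $c\to-\infty$, we have $z_n=c+G_{n-1}-G_n+o(1)$, and the survival probabilities after date $n$ are $\mathcal{O}(e^{2c})$. The same holds under $I'$. Hence
\[
e^{-c}\Delta(n-1,c)\to e^{G_{n-1}-G_n}\big(1-e^{g_{n-1}-g_n}\big)\be_n.
\]
For the cohort $(1,c)$ with $c\to+\infty$, we have $z_l=c+I_1-I_l+o(1)$. So $e^c(1-H_n)\to\sum_{l=2}^ne^{I_l-I_1}$, and likewise under $I'$. Hence $e^c\Delta(1,c)\to w$. \hfill$\blacksquare$

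\subsection{Proof of Part (i)}

Let $\phi(\rho):=\rho^{T-2}(1-\beta\rho)$. By hypothesis its derivative at $1$, which is $(T-1)(1-\beta)-1$, is negative. So there are $0<\rho_2<\rho_1<1$ and $\theta>1$ with $\theta\phi(\rho_1)<\phi(\rho_2)$. Take the bounded paths with increments
\[
I_{t+1}-I_t=\theta\rho_1^{t-1},\qquad I'_{t+1}-I'_t=\rho_2^{t-1}.
\]
Then $\iota$ is strictly decreasing, so every coordinate of $w$ is negative. On the other hand,
\[
g_{t+1}-g_t=\rho_2^{t-1}(1-\beta\rho_2)-\theta\rho_1^{t-1}(1-\beta\rho_1)>0\qquad(t\le T-1),
\]
because the ratio of the second term to the first increases in $t$ and is below one at $t=T-1$. By Lemma \ref{lem:gen}, $\mathcal{C}$ contains all unit vectors and a strictly negative vector. So $\mathcal{C}=\R^{T-1}$ and Lemma \ref{lem:cone} applies.

Every translate of $I$ or $I'$ is strictly increasing and follows a first-order autoregression without noise, with slope $\rho_1$ or $\rho_2$. Since $T\ge3$, least squares recovers this autoregression. Both solutions are therefore exact. \hfill$\blacksquare$

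\subsection{Proof of Part (ii)}

We use paths that are constant from date $T$ on. For such paths $W_t=W_T$ when $t\ge T$, so \eqref{eq:I} extends from $t=T$ to all later dates. The two solutions given by Lemma \ref{lem:cone} are then perfect foresight solutions.

\textbf{Step 1: the difference between the paths.} Write $\bar g[a,b]:=\sum_{l=a}^b\beta^lg_l\big/\sum_{l=a}^b\beta^l$. We choose $g$ constant from date $T$ on, with $\iota_t=\sum_{j\ge0}\beta^jg_{t+j}$, such that
\begin{subequations}
\begin{align}
&g_1<g_2<\dots<g_{T-3},\qquad g_{T-3}>g_{T-2}>g_{T-1},\qquad g_{T-1}<g_T,\label{eq:c1}\\
&\iota_2<\iota_1,\label{eq:c2}\\
&\bar g[2,T-3]<\bar g[T-2,T-1].\label{eq:c3}
\end{align}
\end{subequations}
Start from $g_1=\dots=g_{T-4}=0$, $g_{T-3}=g_{T-2}=1$ and $g_{T-1}=g_T=-\theta$. Then
\[
\iota_2-\iota_1=\sum_{n\ge2}\beta^{n-2}(g_n-g_{n-1})=\beta^{T-5}\big(1-\beta^2(1+\theta)\big),
\]
so \eqref{eq:c2} holds when $\theta>\beta^{-2}-1$. Condition \eqref{eq:c3} reads
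\[
\frac{\beta^{T-5}(1-\beta)}{1-\beta^{T-4}}<\frac{1-\beta\theta}{1+\beta}.
\]
At $\theta=\beta^{-2}-1$ this is $\beta^{T-4}(1-\beta^2)<(\beta+\beta^2-1)(1-\beta^{T-4})$, which simplifies to the hypothesis $\beta+\beta^2-\beta^{T-3}>1$. So \eqref{eq:c2} and \eqref{eq:c3} both hold for a slightly larger $\theta$. The inequalities \eqref{eq:c1} hold weakly. A small perturbation of $g_1,\dots,g_T$ makes them strict and preserves \eqref{eq:c2} and \eqref{eq:c3}. We fix this $g$.

\textbf{Step 2: the path $I$.} For large $L$, prescribe
\[
z_{T-2}(0)=L,\qquad z_n(0)=2L\ \text{ for the other }n\in\{3,\dots,T-1\},\qquad z_n(0)=-2L\ \text{ for }n\ge T.
\]
Equation \eqref{eq:z} determines $G_n$ for $n\ge3$, and hence $I_n=\sum_{j\ge0}\beta^jG_{n+j}$ for $n\ge 3$. This sequence is constant from date $T$ on. Put $I_1=I_2=L+\max_{n\ge3}I_n$ and $I'=I+\iota$. By Lemma \ref{lem:gen} and \eqref{eq:c1}, for every $L$ the cone $\mathcal{C}$ contains
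\begin{equation}\label{eq:units}
\be_2,\ \dots,\ \be_{T-3},\qquad-\be_{T-2},\qquad-\be_{T-1},\qquad\be_T.
\end{equation}
It also contains $w$, which tends to $(e^{\iota_2-\iota_1}-1)\mathbf{1}$ as $L\to\infty$. By \eqref{eq:c2}, this limit is a positive multiple of $-\mathbf{1}$, where $\mathbf 1$ is the all-ones vector.

\textbf{Step 3: one more cohort.} Consider $(2,c)$ with $c=z_2(0)$. Its flow utility is $0$ under $I$ and some $u'$ under $I'$. Put $\xi_n:=z_n'(u')-z_n(0)$, so that $\xi_2=0$. If $u'>\max_n g_n$, monotonicity of \eqref{eq:z} would give $\xi_2>0$, and if $u'<\min_ng_n$ it would give $\xi_2<0$. So $|u'|\le\|g\|_\infty$, and $|\xi_n|\le2h\|g\|_\infty$ for all $n$ and $L$. Subtracting the two copies of \eqref{eq:z} and letting $L\to\infty$ gives
\[
\xi_n=u'-g_n+\beta\xi_{n+1}+o(1)\quad(2\le n\le T-2),\qquad\xi_{T-1}=u'-g_{T-1}+o(1).
\]
From $\xi_2=0$ we get $u'\to\bar g[2,T-1]$. Therefore
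\[
\xi_{T-2}\to\xi:=(1+\beta)\big(\bar g[2,T-1]-\bar g[T-2,T-1]\big)<0,
\]
where the sign follows from \eqref{eq:c3}.

Up to errors $\mathcal{O}(e^{-2L})$, the survival probability of this cohort under $I$ is $1$ at dates $2,\dots,T-3$, it is $1-e^{-L}$ at dates $T-2$ and $T-1$, and it is $0$ at date $T$. Under $I'$ the same holds with $e^{-L-\xi_{T-2}}$ in place of $e^{-L}$. Hence
\[
e^L\Delta(2,c)\to(e^{-\xi}-1)(\be_{T-2}+\be_{T-1}),\qquad\text{with } e^{-\xi}-1>0.
\]

\textbf{Step 4: conclusion.} Nonnegative combinations of $\be_{T-2}+\be_{T-1}$ and the vectors \eqref{eq:units} give every $\be_n$. Together with $-\mathbf{1}$, these vectors positively span $\R^{T-1}$. A finite positively spanning set remains so under small perturbations. Thus $\mathcal{C}=\R^{T-1}$ for large $L$. Since $g_1\ne g_2$, Lemma \ref{lem:cone} completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

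We reduce from the threshold games of Papadimitriou and Peng \cite{PP}. Given a directed graph, an $\epsilon$-equilibrium assigns $q_v\in[0,1]$ to each vertex so that
\[
\sum_{v'\to v}q_{v'}>\tfrac12+\epsilon\ \Rightarrow\ q_v\le\epsilon,\qquad\sum_{v'\to v}q_{v'}<\tfrac12-\epsilon\ \Rightarrow\ q_v\ge1-\epsilon.
\]
Finding one is PPAD-complete for every fixed $0<\epsilon<1/6$, even when all in-degrees and out-degrees are at most two \cite[Theorem 4.23]{DFHM}.

\subsection{Construction of the Market}

Let $\psi(z):=z-\beta\log(1+e^z)$, $\zeta:=\psi^{-1}$ and $R(y):=1/(1+e^{\zeta(y)})$. The slope of $\zeta$ lies in $[1,h]$. Moreover, $\zeta(y)-y\to0$ as $y\to-\infty$, and $\zeta(y)-hy\to0$ as $y\to+\infty$. The function $R$ is smooth and $h$-Lipschitz, it decreases from $1$ to $0$, and $r:=-R'(0)>0$.

Let $T=2$ and give every product in $J_2$ price disutility $1$. For a given type, put $G:=(1-\beta)I_2$. By \eqref{eq:W} and \eqref{eq:z}, $W_1(u)=W_2(u)=I_2+\zeta(u-G)$. Her choices are as follows.
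\begin{itemize}
\item At date $1$ she picks $a\in\{0\}\cup J_1$ with probability proportional to $\exp(\zeta(u_a-G)-p_a)$, where $p_0=0$.
\item At date $2$ she replaces $a$ with probability $R(u_a-G)$. If she does, she buys $b\in J_2$ with probability $\exp(\zeta(u_b-G)-1)$. These last probabilities sum to one, which determines $G$.
\end{itemize}
We also assign a taste to the outside good. By Lemma \ref{lem:z}(b), subtracting it from all of a type's tastes restores $u_0=0$ and changes no choice.

For each vertex $v$, create a product $b_v\in J_2$ and a chain $a_{v,0},\dots,a_{v,\ell}\in J_1$ with price disutilities $P_j:=(\ell+1-j)(h+1)M$. Each type \emph{favors} the options listed for it in Table \ref{tab}. Its taste for every other option, including the outside good when that is not listed, is $-L$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Type&Mass&Favored at date 1 (taste)&Favored at date 2 (taste)\\
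\midrule
Anchor of $v$&$\ell^2$&outside good $(0)$&$b_v$ $(0)$\\
Root of $v$&$1$&outside good $(M)$, \ $a_{v,0}$ $(M+P_0/h)$&$b_v$ $(0)$\\
Link $j=1,\dots,\ell$ of $v$&$1$&$a_{v,j-1}$ $(M)$, \ $a_{v,j}$ $(-M)$&$b_v$ $(0)$\\
Arc $v'\to v$&$1$&$a_{v',\ell}$ $(0)$&$b_v$ $(0)$\\
\bottomrule
\end{tabular}
\caption{Consumer types in the reduction.}\label{tab}
\end{table}

We state masses and sales before dividing by the total mass $Z$. The date-$1$ targets are the sales that result when each type splits evenly among its favored date-$1$ options. So $a_{v,j}$ has target $1$ for $j<\ell$, and $a_{v,\ell}$ has target $\frac12$ plus the out-degree of $v$. The target of $b_v$ is a rational number within $\eta$ of $\ell^2R(0)+(\ell+1)/2$. After division by $Z$, the targets satisfy the conditions of Lemma \ref{lem:exist}.

We first fix a large integer $\ell$, depending only on $\beta$. We then fix a large integer $M$ and a small $\eta$. Below, $o(1)$ denotes a quantity that tends to zero as $M\to\infty$ and $\eta\to0$ with $\ell$ fixed, uniformly over graphs and $\eta$-solutions. Let $C$ be an integer that bounds $|\psi(1)|$, $|\zeta(0)|$, all price disutilities and the absolute values of all favored tastes. Set
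\[
\Gamma:=3C+\big\lceil\log_2(8Z(N+1))\big\rceil,\qquad L:=(2N+5)\Gamma+M.
\]
The market can be constructed in polynomial time.

\subsection{Analysis of an Approximate Solution}

Let $\delta$ be an $\eta$-solution, and put $\delta_0=0$ and $x_v:=\delta_{b_v}-\psi(1)$. The targets are bounded in terms of $\ell$, so the sales of each product differ from its target by $o(1)$.

\textbf{Step 1: the date-1 utilities are bounded.} Suppose a type favors $a$, and $\delta_a-\delta_{a'}\ge\Gamma$ for another date-$1$ option $a'$. Since $\zeta$ has slope at least one, this type picks $a'$ with probability at most $e^{3C-\Gamma}\le1/(8Z(N+1))$.

Assume that the sorted values $\delta_a$, $a\in\{0\}\cup J_1$, have a gap of length at least $\Gamma$. Let $X$ be the set of options on the side of the gap that does not contain the outside good. Suppose $X$ meets $d\ge1$ chains. Each of these chains has a root or link type with exactly one of its two favored date-$1$ options in $X$. Call such types split. The total target of $X$ is the mass of types whose favored date-$1$ options all lie in $X$, plus half the number of split types.

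If $X$ lies above the gap, all these types, including the split ones, buy in $X$ apart from a total mass of at most $1/8$. If $X$ lies below the gap, the types with a favored date-$1$ option outside $X$ contribute at most $1/8$ to its sales. In both cases the total sales of $X$ miss the total target by at least $d/4$. As $|X|\le d(\ell+1)$, this is impossible for small $\eta$. Hence $|\delta_a|\le N\Gamma$ for all $a\in J_1$.

\textbf{Step 2: the date-2 utilities are bounded.} Let $b_v$ have the largest mean utility in $J_2$, and suppose $\delta_{b_v}>(N+2)\Gamma$. The anchor of $v$ has $G\ge x_v$, so $u_a-G\le-\Gamma$ for every date-$1$ option $a$. It keeps its good with probability at most $e^{C-\Gamma}$. It buys another product of $J_2$ with probability at most $Ne^{-L}$. So $b_v$ sells at least $\ell^2-1/4$, which exceeds its target by more than one when $\ell$ is large.

Suppose instead that $\delta_b<-(N+2)\Gamma$ for some $b\in J_2$. Take any type and one of its favored date-$1$ options $a$. The probability that it picks a given $a'$ and then buys $b$ is at most
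\[
e^{\zeta(u_{a'}-G)-\zeta(u_a-G)+C}\cdot e^{-\zeta(u_{a'}-G)}\cdot e^{\zeta(u_b-G)}\le e^{u_b-u_a+C}\le e^{-\Gamma}.
\]
So $b$ sells at most $1/8$, again a contradiction. Thus $\|\delta\|_\infty\le(N+2)\Gamma$.

\textbf{Step 3: each chain amplifies.} By Step 2 and the choice of $L$, the total mass of consumers who select an unfavored option is at most $e^{-M}$ at each date, counting only purchases at date $2$. A type that favors $b_v$ buys it with probability $1-o(1)$ conditional on replacing, so this type has $G=x_v+o(1)$. Reading the sales equations in the order $a_{v,\ell},\dots,a_{v,0}$ shows that every link and root picks each of its two options with probability $\frac12+o(1)$.

Apart from the anchor, the types that favor $b_v$ have mass at most $\ell+3$. The sales equation of $b_v$ therefore gives $|R(-x_v)-R(0)|\le(\ell+3)/\ell^2$. For large $\ell$ this forces $x_v$ to be close to zero, and hence
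\begin{equation}\label{eq:small}
\tfrac r2|x_v|\le|R(-x_v)-R(0)|\le2r|x_v|,\qquad|x_v|\le\frac{2(\ell+3)}{r\ell^2}.
\end{equation}
Put $y_j:=\delta_{a_{v,j}}-x_v$. The even splits of the root and of the links mean that
\begin{align*}
\zeta(y_0+M+P_0/h)&=\zeta(M-x_v)+P_0+o(1),\\
\zeta(y_j-M)&=\zeta(y_{j-1}+M)-(h+1)M+o(1),\qquad j=1,\dots,\ell.
\end{align*}
By the asymptotics of $\zeta$, the first equation gives $y_0=-x_v+o(1)$. By induction, the second gives $y_j=hy_{j-1}+o(1)$. Consequently
\[
\delta_{a_{v,\ell}}=-\lambda x_v+o(1),\qquad\lambda:=h^\ell-1.
\]
The $y_j$ are bounded independently of $M$. So the root replaces with probability $o(1)$, and each link replaces with probability $\frac12+o(1)$. The sales equation of $b_v$ becomes
\begin{equation}\label{eq:net}
\ell^2\big(R(-x_v)-R(0)\big)+\sum_{v'\to v}R(-\lambda x_{v'}-x_v)=\tfrac12+o(1).
\end{equation}

\textbf{Step 4: decoding.} Set $q_v:=R(-\lambda x_v)$. By \eqref{eq:small}, for large $\ell$, deleting $x_v$ inside the sum in \eqref{eq:net} changes that sum by at most $1/40$. Choose $M$ and $\eta$ so that the $o(1)$ term is also at most $1/40$ in absolute value.

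If $\sum_{v'\to v}q_{v'}>\frac12+\frac1{10}$, then $\ell^2(R(-x_v)-R(0))\le-\frac1{20}$. By \eqref{eq:small}, $x_v\le-1/(40r\ell^2)$, and so
\[
q_v\le R\Big(\frac{h^\ell-1}{40r\ell^2}\Big)\le\frac1{10}
\]
for large $\ell$, because $h>1$. In the same way, $\sum_{v'\to v}q_{v'}<\frac12-\frac1{10}$ implies $q_v\ge\frac9{10}$. Thus $q$ is a $\frac1{10}$-equilibrium. Rational approximations in $[0,1]$ within $\frac1{100}$ of the $q_v$ can be computed in polynomial time, and they form a $\frac18$-equilibrium. Since $\frac18<\frac16$, the theorem follows. \hfill$\blacksquare$

\end{document}
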